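# A short proof of finiteness for branch-and-bound in two-stage stochastic integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the branch-and-bound algorithm of Ahmed, Tawarmalani and Sahinidis for two-stage stochastic programs with finitely many scenarios, pure-integer recourse and a deterministic technology matrix. As in their work, the first-stage set is compact, the recourse matrices are integral and the recourse problems are solvable. We give an elementary proof that the algorithm stops at a global minimum after finitely many iterations. The proof follows the feasibility of individual recourse decisions. It needs no structure theory for the value function, no prior existence theorem and no general convergence theory. It also yields an explicit iteration bound, which is attained.

**Keywords:** stochastic integer programming, branch-and-bound, finite termination.

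## 1 Introduction

In a two-stage stochastic integer program, a decision $x$ is fixed, one of the scenarios $s=1,\dots,S$ occurs with probability $p^s>0$, and an integer recourse decision $y$ is taken. With transposes omitted, the problem is

$$
\text{(2SSIP)}:\qquad \min\Big\{cx+\sum_{s=1}^S p^s\Psi^s(Tx)\ \Big|\ x\in X\Big\},
$$

where

$$
\Psi^s(\chi)=\min\{f^sy \mid D^sy-h^s\ge\chi,\ y\in Y\cap\mathbb Z^{n_2}\}. \tag{1}
$$

Here $X\subseteq\mathbb R^{n_1}$, $Y\subseteq\mathbb R^{n_2}$, and the matrices $T$ and $D^s$ have $m$ rows. The objective is generally discontinuous and $X$ may be a continuum, so a branch-and-bound search need not end.

Schultz *et al.* [9] obtained a finite method by rounding the second-stage right-hand sides and enumerating a set of candidate solutions. Ahmed, Tawarmalani and Sahinidis [1] replaced enumeration by branching on the *tender variables* $\chi=Tx$. Their main result [1, Theorem 6.4] is that this algorithm finds a global minimum in finitely many steps.

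The proof in [1] rests on ten preliminary statements. It derives the existence of a minimizer from lower semicontinuity of integer programming value functions, citing Blair and Jeroslow [2] among others. It then constructs a partition into cells on which the expected recourse cost is constant, and shows that a box on which this cost is constant is fathomed. Termination comes from a theorem of Horst and Tuy [5] on finitely consistent bounding operations.

Kong *et al.* [6] later developed a search over tenders for problems with integer variables in both stages. Cheon *et al.* [3] used monotonicity in a related algorithm for probabilistic constraints. For a recent survey of the field, see [7]. We know of no earlier simplification of the proof in [1].

In this paper, we prove the theorem of [1], for the same algorithm, from two short lemmas and a count of corners. The main step is a dichotomy for the recourse decisions computed at the lower corner of a box. If they remain feasible at the upper corner, the box is fathomed. If they do not, the branching rule cuts strictly inside the box, at a coordinate from a fixed finite set. We never need to know where the value function is constant or where it jumps.

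The algorithm and its grid of branching coordinates are due to [1], and the underlying rounding idea appears in [9]. Branching where a current recourse decision becomes infeasible is also from [1], where it is motivated as a likely way to locate a discontinuity. That an optimal solution stays optimal under a tightening that leaves it feasible is a standard principle of parametric integer programming (cf. [4, 10]). Our contribution is to base the finiteness proof directly on this persistence of feasibility. Doing so also verifies that the stated branching rule always produces two proper sub-boxes, which is asserted in [1, Lemma 6.3] without checking the rule.

Sections 2–4 state the assumptions, the transformed problem and the algorithm. Section 5 contains the proof. Section 6 shows that the iteration bound is attained and treats stronger lower bounds.

## 2 Assumptions

The formulation (2SSIP) already includes assumptions (A1)–(A3) of [1]: finite support, pure-integer recourse and deterministic $T$. We further assume the following.

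**(H1)** The set $X$ is nonempty and compact.

**(H2)** Every $D^s$ has integer entries.

**(H3)** For every $s$, problem (1) is feasible when $\chi=Tx$ with $x\in X$, and it has an optimal solution whenever it is feasible.

An infeasible minimization problem has value $+\infty$. Since $X$ need not be convex, mixed-integer first stages are included.

Conditions (H1) and (H2) are (A4) and (A7) of [1], and the feasibility in (H3) follows from their (A5). Solvability of (1) is presupposed in [1], whose algorithm calls for optimal recourse decisions.

*Remark.* Solvability also follows from their (A6), which supplies $v\ge0$ with $vD^s\le f^s$, under the sign convention $y\geq0$ that makes this a dual feasibility condition. Put $r=\lceil h^s+\chi\rceil$. For feasible $y$,

$$
f^sy-vr=v(D^sy-r)+(f^s-vD^s)y
$$

is a nonnegative integer combination of finitely many fixed nonnegative numbers. Such combinations take only finitely many values below any level, so the minimum is attained.

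## 3 Problem Transformation

The algorithm operates on

$$
\text{(TP)}:\qquad \min\{f(\chi)\mid\chi\in\mathcal X\},\qquad \mathcal X=\{Tx\mid x\in X\},
$$

where

$$
f=\Phi+\overline\Psi,\qquad
\Phi(\chi)=\min\{cx\mid x\in X,\ Tx=\chi\},\qquad
\overline\Psi=\sum_{s=1}^S p^s\Psi^s .
$$

By (H1) and (H3), $\mathcal X$ is nonempty and compact, and $f$ is finite on it. If $\chi^*$ solves (TP) and $x^*$ attains $\Phi(\chi^*)$, then $x^*$ solves (2SSIP), because every $x\in X$ satisfies

$$
cx+\overline\Psi(Tx)\ \ge\ f(Tx)\ \ge\ f(\chi^*)\ =\ cx^*+\overline\Psi(Tx^*).
$$

## 4 The Branch-and-Bound Algorithm

We restate the algorithm of [1, Section 5]. Vector inequalities, including strict ones, hold in every component. A *box* is a set $(l,u]=\prod_{j=1}^m(l_j,u_j]$ with $l<u$, and $l$ is its *lower corner*. The vector $l+\epsilon$ has components $l_j+\epsilon$.

### 4.1 Preprocessing

Define the grid

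$$
G_j=\bigcup_{s=1}^S(\mathbb Z-h^s_j),\qquad G=G_1\times\dots\times G_m .
$$

Each $G_j$ has period one and at most $S$ points per period. By (H2),

$$
D^sy-h^s\in G\qquad\text{for all } s \text{ and all } y\in\mathbb Z^{n_2}. \tag{2}
$$

Let $\epsilon>0$ be half the least distance between distinct points belonging to the same $G_j$. Let $u^0_j=\max_{\chi\in\mathcal X}\chi_j$, and let $l^0_j$ be the largest point of $G_j$ strictly below $\min_{\chi\in\mathcal X}\chi_j$. Then $\mathcal P^0=(l^0,u^0]$ contains $\mathcal X$. These are the quantities computed in Sections 5.1 and 5.3 of [1].

### 4.2 The Iteration

Begin with the list $\mathcal L=\{\mathcal P^0\}$ and the upper bound $U=+\infty$. An *iteration* is the processing of one box.

**Step 1 (Selection).** If $\mathcal L$ is empty, stop and return $\chi^*$. Otherwise remove a box $\mathcal P=(l,u]$ from $\mathcal L$.

**Step 2 (Bounding).** Compute

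$$
\beta(\mathcal P)=\min\{cx\mid x\in X,\ l\le Tx\le u\}+\sum_{s=1}^S p^s\Psi^s(l+\epsilon). \tag{3}
$$

If this is finite, let $\hat x,y^1,\dots,y^S$ be optimal solutions of the $S+1$ problems in (3), and put $\hat\chi=T\hat x$. If moreover $f(\hat\chi)<U$, set $\chi^*\leftarrow\hat\chi$ and $U\leftarrow f(\hat\chi)$.

**Step 3 (Fathoming).** Discard every box of $\mathcal L$ whose label, assigned in Step 4, is at least $U$. If $\beta(\mathcal P)\ge U$, discard $\mathcal P$ and go to Step 1.

**Step 4 (Branching).** Put

$$
b_j=\min_{s}\,(D^sy^s-h^s)_j,\qquad j=1,\dots,m,
$$

and choose $i\in\operatorname{argmax}_j\min\{b_j-l_j,\ u_j-b_j\}$. Split $\mathcal P$ by replacing its $i$th edge with $(l_i,b_i]$ and with $(b_i,u_i]$. Add both parts to $\mathcal L$ with the label $\beta(\mathcal P)$, and go to Step 1.

In [1], Step 1 selects a box of least label. We allow any selection rule and any way of breaking ties. One may also follow [1] in setting $\beta(\mathcal P)=+\infty$ whenever $\mathcal P\cap\mathcal X=\emptyset$. The proof is unaffected, since such a box is then not split and Lemma 5.1 is vacuous for it.

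## 5 Proof of Finiteness

We first check that (3) is a lower bound. This is Proposition 5.1 of [1], which we prove directly from (2).

**Lemma 5.1.** *If $\mathcal P=(l,u]$ with $l\in G$, then $\beta(\mathcal P)\le f(\chi)$ for all $\chi\in\mathcal P\cap\mathcal X$.*

**Proof:** The first term of (3) is at most $\Phi(\chi)$. Let $y$ be feasible in scenario $s$ at $\chi$, so that $D^sy-h^s\ge\chi>l$. Both $D^sy-h^s$ and $l$ lie in $G$, so $D^sy-h^s\ge l+\epsilon$. Thus $y$ is feasible at $l+\epsilon$, and $\Psi^s(l+\epsilon)\le\Psi^s(\chi)$. □

**Lemma 5.2.** *Whenever Step 4 is executed, $b_i\in G_i$ and $l_i<b_i<u_i$.*

**Proof:** We have $b\in G$ by (2), and $b>l$ because each $y^s$ is feasible at $l+\epsilon$. Suppose that $b\ge u$. Then $D^sy^s-h^s\ge u\ge\hat\chi$, so each $y^s$ is feasible at $\hat\chi$. After Step 2 we therefore have

$$
U\ \le\ f(\hat\chi)\ \le\ c\hat x+\sum_{s=1}^S p^sf^sy^s\ =\ \beta(\mathcal P), \tag{4}
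$$

and Step 3 would have discarded $\mathcal P$. Hence $b_j<u_j$ for some $j$. The quantity maximized in Step 4 is positive at this $j$, and so it is positive at $i$. □

Let $N$ be the number of points $g\in G$ with $l^0\le g<u^0$. By the definition of $G$,

$$
N\le S^m\prod_{j=1}^m\lceil u_j^0-l_j^0\rceil .
$$

**Theorem 5.3.** *Under* (H1)–(H3), *the algorithm stops after at most $2N-1$ iterations and returns a global minimizer of* (TP).

**Proof:** Call a box a *leaf* if it has been created and has not been split. Discarded boxes count as leaves. By Lemma 5.2 and induction, the leaves always form a partition of $\mathcal P^0$ into disjoint nonempty boxes with lower corners in $G$. These corners are distinct, because boxes $(l,u]$ and $(l,u']$ both contain the componentwise minimum of $u$ and $u'$. So there are never more than $N$ leaves.

Each split adds one leaf. Hence there are at most $N-1$ splits, and at most $2N-1$ boxes are created. No box is selected twice, which proves the iteration bound.

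At termination, every $\chi\in\mathcal X$ lies in a discarded leaf. When that leaf was discarded, we had $U\le\beta(\mathcal P)$, where $\mathcal P$ is the leaf or its parent. In either case $\chi\in\mathcal P$, so Lemma 5.1 gives $U\le f(\chi)$. Since $U$ never increases, its final value satisfies $U\le f(\chi)$ for all $\chi\in\mathcal X$. In particular it is finite, so it equals $f(\chi^*)$ for the returned point $\chi^*\in\mathcal X$. □

This proves Theorem 6.4 of [1]. The existence of a minimizer [1, Theorem 3.1] follows as a consequence. Neither result requires the semicontinuity theorems of [2, 8] that are used there.

## 6 Sharpness and Extensions

### The iteration bound is attained

Fix positive integers $m$, $S$ and $n$. Take $X=[0,n]^m$, $Y=\mathbb R^m_+$, $T=D^s=I$, $c=-\mathbf 1$, $f^s=\mathbf 1$, $p^s=1/S$ and $h^s_j=-(s-1)/S$. Then

$$
G_j=\tfrac1S\mathbb Z,\qquad \epsilon=\tfrac1{2S},\qquad \mathcal P^0=\big(-\tfrac1S,\,n\big]^m,\qquad N=(Sn+1)^m .
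$$

Hermite's identity $\sum_{s=1}^{S}\lceil t-(s-1)/S\rceil=\lceil St\rceil$ gives

$$
\overline\Psi(\chi)=\frac1S\sum_{j=1}^m\lceil S\chi_j\rceil\qquad\text{for }\chi\in\mathcal P^0 .
$$

Every box $(l,u]$ that is created has $l,u\in G$ and $u\in X$. For such a box,

$$
\hat\chi=u,\qquad f(\hat\chi)=0,\qquad \beta(\mathcal P)=\sum_{j=1}^m\Big(l_j+\frac1S-u_j\Big).
$$

Thus $U=0$ from the first iteration onward. All labels are negative, so every box is selected, and a box is split unless all its edges have length $1/S$. The algorithm ends with $N$ leaves after exactly $2N-1$ iterations.

### Stronger lower bounds

Section 7 of [1] considers improving (3) by Benders cuts or Lagrangian duality. Suppose that $\beta(\mathcal P)$ is replaced by any $\beta'(\mathcal P)$ with

$$
\beta(\mathcal P)\le\beta'(\mathcal P)\le\inf\{f(\chi)\mid\chi\in\mathcal P\cap\mathcal X\},
$$

while $\hat x$ and the $y^s$ are still obtained from (3). Then Lemma 5.1 holds by hypothesis, and the equality in (4) becomes "$\le$". Theorem 5.3 therefore holds with the same bound.

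For the same reason, $\hat x$ may be any point of $X$ with $T\hat x\le u$ and $c\hat x+\overline\Psi(l+\epsilon)\le\beta'(\mathcal P)$. This covers the solution of a master problem to which valid cuts have been added.
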